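# From Better Examples to Worse Designs: When Re-Weighting Backfires in Offline Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the generative approach to offline optimization, in which examples are re-weighted by an increasing function of their objective values, a score-based model is fitted to them, and designs are drawn with the probability-flow sampler. The re-weighted distribution is always better than the data. We ask whether the generated designs must be better too, when the model learns the re-weighting exactly above some noise level and keeps the exact score of the data below it. The answer characterizes the normal distribution. For Gaussian data, weights proportional to the objective always help. For *every* other regular data distribution and *every* noise level, there is a smooth objective for which *every* increasing weight function makes the designs worse than the data, although the same scores make them better under the stochastic sampler. No other invertible deterministic denoiser avoids this. We also determine the worst case: in high dimension the sampler can reverse a linear objective almost perfectly, so that training on the best tenth of the data generates the worst tenth.

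## 1 Introduction

In offline optimization, one must propose designs $x\in\mathbb R^d$ with large values of an *unknown* objective $f$. The only information is a set of examples $(x_i,f(x_i))$, with the $x_i$ drawn from an *unknown* distribution $p$. Zhang et al. (2024) treat this as a problem of generative modeling. They learn a weight function $w\ge0$ with $\mathbb E_p[w(f)]=1$, fit a score-based model to the target

$$q(x)=w(f(x))\,p(x),$$

and draw designs with the probability-flow (PF) sampler. Their use of a score-based model is motivated by the identity

$$\nabla\log q=\nabla\log p+\frac{w'(f)}{w(f)}\nabla f,\tag{1}$$

according to which an increasing weight function pushes the score uphill.

A model that learns $q$ exactly improves on the data, and a model that ignores the weights reproduces the data. Identity (1) suggests that learning *part* of the re-weighting should bring part of the improvement. But can it instead produce designs that are worse than the data?

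We examine a benign form of partial learning. The model uses the exact score of the noised target above a noise level $\tau$, and the exact score of the noised data below it. There is no sampling, optimization or discretization error. Weighted training returns this model when the low-noise part is trained without weights and then frozen. The same output law arises when one selects good examples, noises them to level $\tau$, and denoises them with an unweighted model.

We prove two results.

- **Which data are safe?** Exactly the Gaussian ones (Theorem 1). For any other $p$ and any $\tau>0$, a single objective defeats all increasing weight functions at once, so searching among them cannot help.
- **How large can the loss be?** As large as the intended gain (Theorem 2). The correlation between the objective value of an example and that of its noised and denoised copy can be arbitrarily close to $-1$, even for $f(x)=x_1$.

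In both constructions the stochastic sampler, run with the same scores, improves on the data.

Section 2 sets up the model and states a rigidity lemma. Section 3 presents the main results. Section 4 describes a change of training that removes the failure, and Section 5 works out an explicit example. Section 6 discusses related work.

## 2 Preliminaries

### 2.1 The diffusion model and its two samplers

After a change of time that absorbs the noise schedule, the forward process is

$$dx(t)=-x(t)\,dt+\sqrt2\,dW(t),\qquad t\in[0,T].\tag{2}$$

Write $p_t$ and $q_t$ for its laws when started from $p$ and $q$. Given a score model $s_t$, the two standard samplers (Y. Song et al., 2021) run backward in time:

$$\text{PF:}\quad \dot x=-x-s_t(x),\qquad\qquad \text{SDE:}\quad dx=\big(-x-2s_t(x)\big)dt+\sqrt2\,d\bar W .$$

Call $p$ *regular* if it has a positive $C^2$ density and a finite second moment. We use the following fact (Ambrosio et al., 2008, Proposition 8.1.8). Suppose that a weakly continuous curve of probability measures $\mu_t$ solves the continuity equation with a velocity $v_t$ that is locally bounded and locally Lipschitz, uniformly in $t$, and that $\iint|v_t|\,d\mu_t\,dt<\infty$. Then the flow of $v_t$ exists from $\mu_0$-almost every point and carries $\mu_0$ to $\mu_t$.

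For regular $p$ this applies to $v_t=-x-\nabla\log p_t$ in both directions of time, since $\mathbb E_{p_t}|\nabla\log p_t|\le\sqrt{d/(1-e^{-2t})}$. Fix $\tau\in(0,T)$. The flow gives an *encoder* $\Phi$ from time $0$ to $\tau$ and a *denoiser* $\Psi$ from time $\tau$ to $0$, with

$$\Phi_\#p=p_\tau,\qquad \Psi\circ\Phi=\mathrm{id}\quad p\text{-a.e.}\tag{3}$$

Throughout, $\alpha=e^{-\tau}$, $\sigma^2=1-\alpha^2$, and

$$X\sim p,\qquad \tilde X=\alpha X+\sigma Z,\qquad X'=\Psi(\tilde X),$$

where $Z$ is an independent standard Gaussian vector. By (3), $X'\sim p$. The SDE sampler with the data score, started from $\tilde X$ at time $\tau$, returns a draw from the conditional law of $X$ given $\tilde X$ (Haussmann and Pardoux, 1986).

### 2.2 Re-weighting above a noise level

Let $f\in L^2(p)$. A *weight function* is a bounded measurable $w\ge0$ with $\mathbb E_p[w(f)]=1$. Its variance is $V(w)=\operatorname{Var}_p(w(f))$. We call $w$ *increasing* if it is non-decreasing and $V(w)>0$.

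Consider all score models that equal $\nabla\log p_t$ for $t<\tau$ and are unrestricted for $t\ge\tau$. Under any positive weighting of time, the $w$-weighted denoising score matching loss on $[\tau,T]$ is minimized by the score of $q_t$ (Vincent, 2011). Training therefore returns the *cutoff model*

$$s_t=\nabla\log p_t\quad(t<\tau),\qquad s_t=\nabla\log q_t\quad(t\ge\tau).\tag{4}$$

We start both samplers from $q_T$. A Gaussian start changes the output law by at most $d_{\rm TV}(q_T,\mathcal N(0,I))$, which vanishes as $T\to\infty$.

The *gains* $\Delta_{\rm PF}(w)$ and $\Delta_{\rm SDE}(w)$ are the expected objective values of the two outputs minus $\mathbb E_pf$. The gain of the target itself is

$$\Delta_{\rm ideal}(w)=\mathbb E_qf-\mathbb E_pf=\operatorname{Cov}_p\big(w(f),f\big),$$

which is positive for every increasing $w$.

### 2.3 A rigidity lemma for exponential kernels

A kernel with a non-negative quadratic form need not be symmetric. For kernels that come from Gaussian noise, however, symmetry is forced.

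**Lemma 1.** *Let $I\subset\mathbb R$ be a compact set of positive Lebesgue measure, let $a,m:I\to\mathbb R$ be bounded, and put $\kappa(s,t)=e^{a(s)+m(s)t}$. Suppose that*

$$\sum_{i,j}\lambda_i\lambda_j\,\kappa(s_i,s_j)\ge0$$

*for all finite families of points $s_i\in I$ and real numbers $\lambda_i$. Then $\kappa(s,t)=\kappa(t,s)$ for all $s,t\in I$.*

The proof is in Appendix A.1. No smoothness of $a$ or $m$ is assumed: positivity transfers the analyticity of $\kappa$ from its second variable to its first.

## 3 Main Results

We first express the gains through two bilinear forms on $L^2(p)$. Write $\hat g(\xi)=\mathbb E[g(X)\mid\tilde X=\xi]$, and set

$$B(g,h)=\operatorname{Cov}\big(g(X),h(X')\big),\qquad B_0(g,h)=\operatorname{Cov}\big(\hat g(\tilde X),\hat h(\tilde X)\big).$$

**Proposition 1.** *Let $p$ be regular. For every weight function,*

$$\Delta_{\rm PF}(w)=B\big(w(f),f\big),\qquad \Delta_{\rm SDE}(w)=B_0\big(w(f),f\big).\tag{5}$$

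*Every non-constant $g\in L^2(p)$ satisfies $B_0(g,g)>0$. If $p$ is Gaussian, it also satisfies $B(g,g)>0$.*

*Proof.* Both samplers reach time $\tau$ with law $q_\tau$, and $\mathbb E_{q_\tau}h=\mathbb E[w(f(X))\,h(\tilde X)]$. Taking $h=f\circ\Psi$ and $h=\hat f$ gives (5).

If $B_0(g,g)=0$, then $\hat g=\mathbb E_pg$. So a Gaussian convolution of a dilate of the signed measure $(g-\mathbb E_pg)\,p$ vanishes. Taking Fourier transforms shows that $g$ is constant.

If $p$ is Gaussian, rotate so that its covariance is diagonal. Then $\Psi$ acts on each coordinate by an increasing affine map. The pairs $(X_i,X_i')$ are thus independent and Gaussian, with correlations $r_i>0$. Let $g_\nu$ be the orthonormal Hermite coefficients of $g$ in standardized coordinates. Mehler's formula gives $B(g,g)=\sum_{\nu\ne0}g_\nu^2\prod_ir_i^{\nu_i}>0$. ∎

In particular, for a non-constant objective with values in $[0,1]$, the *proportional* weight $w(y)=y/\mathbb E_pf$ always helps the SDE sampler. For the PF sampler, this property characterizes Gaussian data.

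**Theorem 1.** *Let $p$ be regular and let $\tau>0$.*

*(i) If $p$ is Gaussian, then for every non-constant $f:\mathbb R^d\to[0,1]$ the proportional weight has $\Delta_{\rm PF}(w)>0$.*

*(ii) If $p$ is not Gaussian, then there is a smooth, compactly supported $f:\mathbb R^d\to[0,1]$ such that*

$$\Delta_{\rm PF}(w)<0<\Delta_{\rm SDE}(w)\qquad\text{for every increasing weight function } w.$$

*With the gains defined by (5), part (ii) holds for every non-Gaussian $p$ that has a density and every pair of measurable maps $\Phi,\Psi$ satisfying (3).*

Here "non-constant" means not almost surely constant. The last assertion shows that replacing the probability flow by the optimal transport map, or by any other invertible transport from $p_\tau$ to $p$, does not remove the failure.

Part (i) follows from Proposition 1. The proof of (ii), given in Appendix A.2, has three steps. First, $B$ has an explicit kernel, which on each line takes the form in Lemma 1. Second, if $B$ is non-negative then this kernel is symmetric, which forces $\log p_\tau$ to be quadratic. Third, a negative direction of $B$ can be turned into an objective that is nearly two-valued, on which all increasing weights act alike.

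Theorem 1 gives the sign of the effect. The next theorem gives its largest possible size.

**Theorem 2.** *For every $\tau>0$ and $\varepsilon>0$ there are a dimension $d$ and a regular distribution $p$ on $\mathbb R^d$, symmetric about the origin, such that the linear objective $f(x)=x_1$ satisfies*

$$\mathbb E\big(f(X')+f(X)\big)^2\le\varepsilon^2\operatorname{Var}_pf.\tag{6}$$

*The standardized law of $f(X)$ is within $\varepsilon$ of $\mathcal N(0,1)$ in Kolmogorov distance. Moreover, every weight function satisfies*

$$\max\Big\{\big|\Delta_{\rm PF}(w)+\Delta_{\rm ideal}(w)\big|,\ \big|\Delta_{\rm SDE}(w)-\Delta_{\rm ideal}(w)\big|\Big\}\le\varepsilon\sqrt{V(w)\operatorname{Var}_pf}.\tag{7}$$

Thus, at every noise level, the infimum of $\operatorname{Corr}(f(X),f(X'))$ over all instances is exactly $-1$. The noise does not destroy the objective value, since by (6) it can be recovered from $\tilde X$ almost exactly. The exact denoiser nevertheless returns a design with the opposite value.

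For example, let $w$ keep only the best tenth of the data. As $\varepsilon\to0$, the SDE output lies in the best tenth with probability tending to one, and the PF output lies in the worst tenth with probability tending to one.

The proof is in Appendix A.3. A product of projections onto slowly turning hyperplanes can reverse a vector while almost preserving its length. We realize such a product as the probability flow of Gaussian data whose coordinates are noised at very different rates. We then simulate these rates inside the isotropic process (2), using the fact that a Hermite polynomial of degree $k$ relaxes at rate $k$.

**Scope.** The instances in both theorems depend on $\tau$, and some dependence is necessary. In the variables $e^tx$ and $v=e^{2t}-1$, each coordinate of the PF velocity has $L^2$ norm at most $1/(2\sqrt v)$. Integrating, and adding the forward noise, gives

$$\|X_i'-X_i\|_2\le2\sqrt{e^{2\tau}-1}.$$

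So for fixed $p$, $w$ and Lipschitz $f$, the PF gain tends to the ideal gain as $\tau\to0$. The same bound shows that the spread of $x_1$ in Theorem 2 is at most of the order of the noise. The loss in Theorem 1 may be small, and the dimension in Theorem 2 is large and not explicit.

## 4 Algorithm

The failure is not caused by a lack of capacity. The class in Section 2.2 contains a model whose PF output is exactly $q$, and a small change of training finds it. The change uses deterministic encoding, as in J. Song et al. (2021).

1. Train the low-noise part without weights and freeze it.
2. Replace each example $x_i$ by its encoding $\Phi(x_i)$, keeping its weight $w(f(x_i))$.
3. Train the high-noise part by weighted denoising score matching, with the forward process started *at time $\tau$ from the encoded examples*.

In the population limit, the fitted scores on $(\tau,T]$ are those of the forward process started from $\Phi_\#q$. The PF paths converge as $t\downarrow\tau$, because their mean speed is $O((t-\tau)^{-1/2})$, and the limit has law $\Phi_\#q$. By (3) the output has law $q$. Hence the gain is $\Delta_{\rm ideal}(w)$ for every regular $p$ and all $f$, $w$ and $\tau$.

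## 5 A Toy Example

Let $p$ be uniform on $[-1,1]$, and take

$$f(x)=5x-8x^3,\qquad w(y)=1+y/3\quad\text{on }[-3,3].$$

In one dimension the flow preserves order, so $\Psi$ is the increasing map from $p_\tau$ to $p$. As $\tau\to\infty$, it converges to $\psi(\xi)=\operatorname{erf}(\xi/\sqrt2)$.

The conditional law of $X$ given $\tilde X=\xi$ is the tilt of $p$ by $\exp\big((2\alpha\xi x-\alpha^2x^2)/2\sigma^2\big)$. Hence $e^\tau\hat f(\xi)$ is bounded by $C(1+|\xi|)$ for $\tau\ge1$, and it converges to $\xi\,\mathbb E[Xf(X)]=\xi/15$. Gaussian integration by parts and the arcsine formula give

$$\mathbb E[Z\psi(Z)]=\pi^{-1/2},\qquad \mathbb E[Z\psi(Z)^3]=6\pi^{-3/2}\arcsin\tfrac13 .$$

By (5) and dominated convergence,

$$e^{\tau}\Delta_{\rm PF}(w)\to\frac{5-\frac{48}{\pi}\arcsin\frac13}{45\sqrt\pi}\approx-0.0024,\qquad e^{2\tau}\Delta_{\rm SDE}(w)\to\frac1{675}.$$

So re-weighting backfires here for all large $\tau$. The weights shift the mean of the examples to the right. The denoiser turns that shift into extra mass near the right endpoint, where $f$ is smallest.

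## 6 Concluding Remarks

We close by comparing the results with the nearest earlier work.

**Improving the target *vs*. improving the output.** That proportional weights improve a likelihood-trained model goes back to Dayan and Hinton (1997). Ma et al. (2026) prove improvement of the *target* for general increasing weights. For the stochastic sampler, Xue et al. (2025) relate weighted score matching to the policy gradient, and Jiao et al. (2025) prove that guidance by a reward-weighted score raises the expected reward. The positivity of $B_0$ is the familiar positivity of data augmentation chains (Liu et al., 1994). Theorem 1 identifies the data for which this positivity survives deterministic denoising. It does not contradict the PAC bound of Zhang et al. (2024), which is derived for the reverse SDE and contains a generative loss term. We make no claim about their end-to-end trained networks.

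**Size of the error *vs*. direction of the error.** With exact scores, the SDE contracts an initial discrepancy in KL divergence, while the probability flow preserves it (Nie et al., 2024; Schaeffer et al., 2025). Sheng et al. (2025) bound the reward gap between the two samplers for fine-tuned models. The closest negative result we know is that of Beltran-Velez et al. (2026), who construct velocity errors showing that a small flow-matching loss gives no reward guarantee for the PF sampler. In our results the model is an exact minimizer of the training loss over its class, and the sampler's marginals never exceed $(\sup w)\,p_t$. The failure holds for every non-Gaussian distribution, and the output falls below the *unweighted* data. The results also apply to noising and denoising selected examples (Meng et al., 2022; Yang et al., 2024) whenever the denoising uses the probability flow.

**Probability flow *vs*. optimal transport.** The map $\Psi$ is the heat-flow transport of Kim and Milman (2012), which differs in general from the optimal transport map (Tanana, 2021; Lavenant and Santambrogio, 2022). That difference does not explain Theorem 1, which covers the optimal map as well. Our proofs borrow three ideas. Tanana's example already uses Gaussian measures with non-commuting matrices. Turning a vector by many projections is a classical device; see Kopecká and Müller (2014). The last step of Lemma 1 resembles the Liouville arguments used for weighted composition operators on Fock space (Le, 2014). How negative the correlation can be in a *fixed* dimension remains open.

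## A Proof of Technical Results

### A.1 Proof of Lemma 1

Fix distinct $s_0,s_1\in I$. We show that $\kappa(s_0,s_1)=\kappa(s_1,s_0)$.

**Step 1: an entire extension.** For $n\ge2$, choose $s_n\in I$ at distance at least $|I|/(4n)$ from $s_0,\dots,s_{n-1}$. This is possible because the excluded set has measure at most $|I|/2$. With $c=\min(|s_0-s_1|,|I|/4)$, the nodes $s_0,\dots,s_n$ are then $c/n$-separated.

Consider the divided differences and Newton polynomials

$$D_ng=\sum_{i\le n}\frac{g(s_i)}{\prod_{j\le n,\,j\ne i}(s_i-s_j)},\qquad N_n(z)=\prod_{j<n}(z-s_j).$$

If $l$ of the nodes lie to the left of $s_i$, the denominator has modulus at least $(c/n)^n\,l!\,(n-l)!$. So the absolute values of the coefficients of $D_n$ sum to at most $(2n/c)^n/n!\le(2e/c)^n$.

For smooth $g$, we also have $D_lg=g^{(l)}(\xi)/l!$ for some $\xi$ in the convex hull of $I$. Let $c_{nl}$ be the result of applying $D_n$ to the first variable of $\kappa$ and $D_l$ to the second. Since $a$ and $m$ are bounded, there is a constant $C$ with

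$$|c_{nl}|\le C^{n+l+1}/l!.\tag{8}$$

By hypothesis, $\sum\lambda_n\lambda_lc_{nl}\ge0$ for every finitely supported real sequence $\lambda$. In particular $|c_{nl}+c_{ln}|\le2\sqrt{c_{nn}c_{ll}}$. Using (8) directly when $n\le l$, and together with this inequality when $n>l$, we obtain

$$|c_{nl}|\le3C^{n+l+1}/\sqrt{n!\,l!}\qquad\text{for all }n,l.$$

Since $|N_n(z)|\le(|z|+\max_{s\in I}|s|)^n$, the series

$$H(z,\zeta)=\sum_{n,l}c_{nl}N_n(z)N_l(\zeta)$$

defines an entire function on $\mathbb C^2$ that is real on $\mathbb R^2$. By Newton's interpolation formula, it equals $\kappa$ at every pair of nodes. Applying positivity to the sequences $\operatorname{Re}N_n(z)$ and $\operatorname{Im}N_n(z)$ gives

$$\operatorname{Re}H(z,\bar z)\ge0\qquad\text{for all }z\in\mathbb C.\tag{9}$$

**Step 2: the form of the extension.** The nodes have an accumulation point, so $H(s_i,\zeta)=e^{a(s_i)+m(s_i)\zeta}$ for all $\zeta$. Put $H_j(z)=\partial_\zeta^jH(z,0)$. For $j\ge1$, the identity $H_jH_0^{j-1}=H_1^j$ holds at the nodes, and hence everywhere.

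Thus $M=H_1/H_0$ is meromorphic, and $H_0M^j=H_j$ is entire for every $j$. Since $H_0\not\equiv0$, this rules out poles of $M$. Therefore $H(z,\zeta)=H_0(z)e^{M(z)\zeta}$ with $M$ entire.

If $H_0$ had a zero of order $r$ at $z_0$, then $H(z,\bar z)=b(z-z_0)^r(1+o(1))$ near $z_0$ for some $b\ne0$, contradicting (9). Hence $H(z,\zeta)=e^{A(z)+M(z)\zeta}$ with $A$ entire.

**Step 3: a Liouville argument.** By (9), the continuous function $\Theta(z)=\operatorname{Im}\big(A(z)+M(z)\bar z\big)$ satisfies $\cos\Theta\ge0$. Since $\mathbb C$ is connected, $\Theta$ is bounded.

Write $A=\sum a_nz^n$ and $M=\sum m_nz^n$, where the $m_n$ are real. On the circle $|z|=r$, the $n$-th Fourier coefficient of $2i\Theta$ is

$$(a_1-m_0)r+m_2r^3\quad(n=1),\qquad a_nr^n+m_{n+1}r^{n+2}\quad(n\ge2).$$

These are bounded in $r$. So $a_1=m_0$, and $a_n=m_n=0$ for $n\ge2$. Hence

$$H(z,\zeta)=\exp\big(a_0+m_0(z+\zeta)+m_1z\zeta\big),$$

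which is symmetric. Evaluating at $(s_0,s_1)$ completes the proof. ∎

### A.2 Proof of Theorem 1

It remains to prove (ii). We use only (3) and the fact that $p$ has a density. Steps 1 and 2 show that $p$ is Gaussian if $B(g,g)\ge0$ for all bounded $g$.

**Step 1: a non-negative kernel.** Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. By (3) and Bayes' rule,

$$\mathbb E[g(X)h(X')]=\int\hat g(\Phi(x))\,h(x)\,p(dx)=\iint k(x,y)\,h(x)g(y)\,p(dx)\,p(dy),\tag{10}$$

where

$$k(x,y)=\frac{\varphi_\sigma(\Phi(x)-\alpha y)}{p_\tau(\Phi(x))}.$$

Factor $k(x,y)=b(x)b(y)\kappa(x,y)$, with $b(y)=e^{-\alpha^2|y|^2/2\sigma^2}$ and $\kappa(x,y)=e^{a(x)+\langle m(x),y\rangle}$. Here

$$m(x)=\frac{\alpha\Phi(x)}{\sigma^2},\qquad a(x)=\frac{\alpha^2|x|^2-|\Phi(x)|^2}{2\sigma^2}-\log p_\tau(\Phi(x))-\frac d2\log(2\pi\sigma^2).\tag{11}$$

By Lusin's theorem, $\Phi$ restricts to a continuous map on some compact set $E$ with $p(E)>0$. Replace $E$ by the support of $p|_E$.

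Given points $x_i\in E$ and real numbers $\lambda_i$, let $E_i$ be the part of $E$ within distance $r$ of $x_i$. Take

$$g=h=\frac1b\sum_i\frac{\lambda_i\mathbf 1_{E_i}}{p(E_i)}$$

in (10). The left side equals $B(g,g)+(\mathbb E_pg)^2\ge0$. Letting $r\to0$ gives $\sum_{i,j}\lambda_i\lambda_j\kappa(x_i,x_j)\ge0$.

**Step 2: symmetry forces Gaussian data.** Consider a line that meets $E$ in a set of positive length. On that set $\kappa$ has the form required by Lemma 1, so it is symmetric there.

Fix $y\in E$. By polar coordinates about $y$, almost every $x\in E$ lies on such a line through $y$. Therefore

$$a(x)+\langle m(x),y\rangle=a(y)+\langle m(y),x\rangle\qquad\text{for a.e. }x\in E.$$

The set $E$ has positive Lebesgue measure, so it contains $d+1$ affinely independent points $y$. Solving the resulting linear system shows that $a$ and $m$ agree with affine functions almost everywhere on $E$.

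In particular, $\Phi$ agrees almost everywhere on $E$ with an affine map $\Phi_0$. This map is invertible, because $p_\tau$ has a density and gives the range of $\Phi_0$ mass at least $p(E)$. By (11), the real-analytic function $\log p_\tau\circ\Phi_0$ equals a polynomial of degree at most two on a set of positive measure, and hence everywhere. So $p_\tau$ is Gaussian. Dividing its characteristic function by that of $\sigma Z$ shows that $p$ is Gaussian.

**Step 3: one objective for all weights.** Now let $p$ be non-Gaussian, so that $B(g,g)<0$ for some bounded $g$. Since $B$ is a covariance, we may assume $0\le g\le1$.

Choose a set $S_n$ that meets each dyadic cube $Q$ of side $2^{-n}$ in $p$-measure $\int_Qg\,dp$. Then $\mathbf 1_{S_n}\to g$ weak-$*$ in $L^\infty(p)$. Testing against product functions shows that $\mathbf 1_{S_n}\otimes\mathbf 1_{S_n}\to g\otimes g$ weak-$*$ in $L^\infty(p\otimes p)$. Since $k\in L^1(p\otimes p)$, equation (10) yields a set $S$ with $B(\mathbf 1_S,\mathbf 1_S)<0$.

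The function $\mathbf 1_S$ is not constant, so $B_0(\mathbf 1_S,\mathbf 1_S)>0$ by the Fourier argument in Proposition 1. Both forms are continuous on $L^2(p)$. Hence there is $\delta>0$ such that

$$B(g,h)<0<B_0(g,h)\qquad\text{whenever }\|g-\mathbf 1_S\|_2\le\delta\text{ and }\|h-\mathbf 1_S\|_2\le\delta.\tag{12}$$

Choose a compact set $S_-\subset S$ and an open set $S_+\supset S$ with $p(S_+\setminus S_-)\le\delta^2$. Take $f\in C_c^\infty$ with $\mathbf 1_{S_-}\le f\le\mathbf 1_{S_+}$.

If $w$ is increasing, then $w(1)>w(0)$, and

$$g=\frac{w(f)-w(0)}{w(1)-w(0)}$$

also lies between $\mathbf 1_{S_-}$ and $\mathbf 1_{S_+}$. By (5), the two gains equal $w(1)-w(0)$ times $B(g,f)$ and $B_0(g,f)$, respectively. Now (12) proves (ii). ∎

### A.3 Proof of Theorem 2

**Step 1: reversing a vector.** For vectors $v_1,\dots,v_n\in\mathbb R^n$, put $G_j=(I+v_jv_j^\top)^{-1/2}$. As $v_j$ grows in a fixed direction, $G_j$ tends to the orthogonal projection onto $v_j^\perp$.

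Let $n=m+1$ with $m\ge3$, and define

$$\omega_j=\cos\tfrac{j\pi}{m}\,e_1+\sin\tfrac{j\pi}{m}\,e_2,\qquad \nu_j=-\sin\tfrac{j\pi}{m}\,e_1+\cos\tfrac{j\pi}{m}\,e_2 .$$

Projection onto $\nu_j^\perp$ sends $\omega_{j-1}$ to $\cos(\pi/m)\,\omega_j$. The projections for $j=1,\dots,m$ therefore send $e_1$ to $-\cos^m(\pi/m)\,e_1$, and $\cos^m(\pi/m)\to1$.

Take $m$ large, and then take each $v_{j+1}$ to be a large multiple of $\nu_j$, so that

$$\langle e_1,G_n\cdots G_2e_1\rangle<-1+\varepsilon^2/2 .$$

After a small perturbation that preserves this inequality, $v_2,\dots,v_n$ form a basis of $e_n^\perp$.

Next let $v_1=\lambda(\cos\beta\,e_n-\sin\beta\,e_1)$ with $0<\beta<\pi/2$, and put $a=G_1e_n/|G_1e_n|$. As $\lambda\to\infty$, both $a$ and $G_1a$ tend to $\cos\beta\,e_1+\sin\beta\,e_n$. Choosing $\beta$ small and then $\lambda$ large gives

$$\langle a,G_n\cdots G_1a\rangle<-1+\varepsilon^2/2.\tag{13}$$

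Let $U$ be the matrix with columns $Ue_j=(G_{j-1}\cdots G_1)^{-1}v_j$. The range of $G_i^{-1}-I$ is $\mathbb Rv_i$, so $Ue_j\in v_j+\operatorname{span}(v_1,\dots,v_{j-1})$. Hence $U$ is invertible. For $j\ge2$ we similarly have $G_1Ue_j\in\operatorname{span}(v_2,\dots,v_j)\subset e_n^\perp$, so $\langle a,Ue_j\rangle=0$. Therefore

$$U^\top a\text{ is a non-zero multiple of }e_1.\tag{14}$$

**Step 2: Gaussian data with unequal noise rates.** Let $\ell$ be an odd integer, and put $k_j=\ell^{\,j-1}$ and $K=\operatorname{diag}(k_1,\dots,k_n)$. In $\mathbb R^n$, consider

$$dy(t)=-Ky(t)\,dt+\sqrt{2K}\,dW(t).\tag{15}$$

Start it from $y=DU^{-1}z$, where $D=(e^{2K\tau}-I)^{1/2}$ and $z$ has the standard Gaussian law $\gamma_n$. Let $\rho_t$ be the density of $y(t)$ relative to $\gamma_n$. The probability flow of (15) has the linear velocity field

$$b_t=-K\nabla\log\rho_t .$$

Let $\Lambda$ be its flow from time $\tau$ back to $0$, and put $y'=\Lambda y(\tau)$. We claim that, for large $\ell$,

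$$\mathbb E(y_1+y_1')^2<\varepsilon^2\,\mathbb Ey_1^2.\tag{16}$$

Use the coordinates $\theta(t)=D^{-1}e^{Kt}y(t)$. Then $\theta(0)=U^{-1}z$ has covariance $S=(U^\top U)^{-1}$, and $\theta(t)-\theta(0)$ is independent Gaussian noise with covariance

$$N_t=\operatorname{diag}\left(\frac{e^{2k_jt}-1}{e^{2k_j\tau}-1}\right).$$

The flow becomes $\dot\theta=\frac12\dot N_t(S+N_t)^{-1}\theta$. Its fundamental matrix satisfies $F_tSF_t^\top=S+N_t$. So $U_t=UF_t^{-1}$ satisfies

$$U_t^\top U_t=(S+N_t)^{-1},\qquad \dot U_t=-\tfrac12U_t\dot N_t(S+N_t)^{-1}.\tag{17}$$

The vector $z'=UD^{-1}y'=U_\tau\theta(\tau)$ is standard Gaussian, and it equals $U_\tau U^{-1}z$ plus noise independent of $z$. By (14), $y_1$ and $y_1'$ are the same multiple of $\langle a,z\rangle$ and $\langle a,z'\rangle$. Hence

$$\operatorname{Corr}(y_1,y_1')=\langle a,U_\tau U^{-1}a\rangle.\tag{18}$$

Now let $\ell\to\infty$. At time $\tau-\ell^{1/2-j}$, the first $j$ diagonal entries of $N_t$ tend to $1$ and the others tend to $0$. Reparametrize by $s=\operatorname{tr}N_t\in[0,n]$. The entries are then non-decreasing and $1$-Lipschitz. They converge uniformly to the path that raises them from $0$ to $1$ one after another.

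In this parametrization, the linear differential equation in (17) has uniformly bounded coefficients that converge weak-$*$. By Arzelà–Ascoli and uniqueness, its solutions converge uniformly to the solution $U(s)$ along the limiting path. This solution still satisfies both identities in (17).

On the segment $s\in[j-1,j]$, the equation reads $U'(s)=-\frac12uu^\top U(s)$, with $u=U(s)e_j$. Direct differentiation shows that its solution is

$$U(j-1+r)=(I+r\,vv^\top)^{-1/2}\,U(j-1),\qquad v=U(j-1)e_j .$$

By induction and the definition of $U$, we have $v=v_j$. Thus $U(n)=G_n\cdots G_1U$. Together with (13) and (18), this proves (16) for large $\ell$. Fix such an $\ell$.

**Step 3: the data distribution.** Let $d=1+(n-1)M$, with coordinates $x_1$ and $x_{j,i}$ for $2\le j\le n$ and $1\le i\le M$. Let $h_k$ be the orthonormal Hermite polynomial of degree $k$. Define $Y:\mathbb R^d\to\mathbb R^n$ by

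$$Y_1=x_1,\qquad Y_j=M^{-1/2}\sum_{i=1}^Mh_{k_j}(x_{j,i})\quad(j\ge2).$$

Let $L=\Delta-x\cdot\nabla$ be the generator of (2), and put $\Gamma_j=|\nabla Y_j|^2$. With norms taken in $L^2(\gamma_d)$,

$$LY_j=-k_jY_j,\qquad \nabla Y_i\cdot\nabla Y_j=0\ \ (i\ne j),\qquad \|Y_j\|_2=1,\qquad \|\Gamma_j-k_j\|_2=O(M^{-1/2}).\tag{19}$$

The last estimate holds because $\Gamma_1=1$, while for $j\ge2$ the function $\Gamma_j$ is an average of $M$ independent copies of $(h_{k_j}')^2$, which has mean $k_j$.

Fix an even function $\chi\in C_c^\infty(\mathbb R^n)$ with values in $[0,1]$ that equals $1$ near the origin. For $R\ge1$, let $r$ be the probability density relative to $\gamma_n$ that is proportional to $\chi(y/R)\rho_0(y)+1/R$. It is smooth, even, positive, and constant outside a compact set. Moreover,

$$\int\Big((1+|y|^4)\,|r-\rho_0|+|\nabla(r-\rho_0)|\Big)d\gamma_n\to0\qquad\text{as }R\to\infty.\tag{20}$$

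The data distribution is

$$p=c^{-1}\,r(Y)\,\gamma_d,\qquad c=\int r(Y)\,d\gamma_d .$$

It is regular, and it is symmetric because every $k_j$ is odd. By the central limit theorem, the law of $Y$ under $\gamma_d$ tends to $\gamma_n$ as $M\to\infty$, so $c\to1$.

All limits below take $M\to\infty$ first and then $R\to\infty$. Constants in $O(\cdot)$ may depend on $R$. Constants written $C$ depend on neither $M$ nor $R$.

**Step 4: the flow of $p$ simulates the flow of Step 2.** Let $P_t$ and $Q_t$ be the semigroups of (2) and (15). They are symmetric with respect to $\gamma_d$ and $\gamma_n$. Put

$$u_t=P_t(r\circ Y),\qquad r_t=Q_tr,\qquad \eta_t=u_t-r_t\circ Y .$$

Then $p_t=c^{-1}u_t\gamma_d$, and the PF equation of $p$ is $\dot x=-\nabla u_t/u_t$. By (19) and the chain rule,

$$\partial_t\eta_t=L\eta_t+\sum_j(\Gamma_j-k_j)\,(\partial_{jj}r_t)(Y),\qquad \eta_0=0 .$$

The spatial derivatives of $r_t$ are bounded uniformly in $t$, so the source term has $L^2$ norm $O(M^{-1/2})$. All functions here have polynomially bounded derivatives. Multiplying by $\eta_t$ and integrating by parts gives

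$$\tfrac12\tfrac{d}{dt}\|\eta_t\|_2^2+\|\nabla\eta_t\|_2^2\le O(M^{-1/2})\,\|\eta_t\|_2,$$

and therefore

$$\sup_{t\le\tau}\|\eta_t\|_2^2+\int_0^\tau\|\nabla\eta_t\|_2^2\,dt=O(1/M).\tag{21}$$

Along the PF equation, write $\frac{d}{dt}Y(x)=b_t(Y(x))+\delta_t(x)$. Substituting $u_t=r_t\circ Y+\eta_t$, we find that the $j$-th component of the defect satisfies

$$-u_t\,\delta_{t,j}=\big(k_j\partial_jr_t+r_tb_{t,j}\big)(Y)+(\Gamma_j-k_j)\,\partial_jr_t(Y)+\nabla Y_j\cdot\nabla\eta_t+\eta_t\,b_{t,j}(Y).$$

By (19), (21) and Cauchy–Schwarz, the last three terms are $O(M^{-1/2})$ in $L^1(dt\otimes\gamma_d)$.

The first term is a continuous function of $Y$ with at most linear growth, uniformly in $t$. As $M\to\infty$, its $L^1$ norm therefore converges to

$$\int_0^\tau\!\!\int\big|k_j\partial_jr_t+r_tb_{t,j}\big|\,d\gamma_n\,dt.\tag{22}$$

Since $K\nabla\rho_t+\rho_tb_t=0$, we may replace $r_t$ in (22) by $r_t-\rho_t=Q_t(r-\rho_0)$. Now use $|\nabla Q_tg|\le Q_t|\nabla g|$, the symmetry of $Q_t$, and $Q_t|b_t|(y)\le C(1+|y|)$. These bound (22) by $C$ times the integral in (20). Consequently,

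$$\int_0^\tau\mathbb E_{p_t}|\delta_t|\,dt\to0 .$$

The PF path from $\tilde X$ back to $X'$ has law $p_t$ at time $t$. The fields $b_t$ are linear and do not depend on $M$ or $R$. Grönwall's inequality thus gives

$$\mathbb E\big|Y(X')-\Lambda Y(\tilde X)\big|\le C\int_0^\tau\mathbb E_{p_t}|\delta_t|\,dt\to0.\tag{23}$$

**Step 5: conclusion.** Under the stationary version of (2), the values of $h_k$ at one coordinate at times $0$ and $\tau$ have correlation $e^{-k\tau}$. By the central limit theorem, $(Y(x(0)),Y(x(\tau)))$ converges in law to the corresponding stationary pair for (15).

Re-weighting by the bounded continuous function $r$, and then using (20), shows that $(Y(X),Y(\tilde X))$ converges in law to the pair $(y,y(\tau))$ of Step 2. By (23), $(X_1,X_1')$ converges in law to $(y_1,y_1')$.

Also $\mathbb EX_1^4\to\mathbb Ey_1^4$ by (20), and $X_1'$ has the same law as $X_1$. So the second moments of the pair converge as well. For suitable $R$ and $M$, inequality (16) now gives (6). The standardized law of $X_1$ is as close to $\mathcal N(0,1)$ as desired, because $y_1$ is Gaussian.

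Finally, (5) gives

$$\Delta_{\rm PF}+\Delta_{\rm ideal}=\operatorname{Cov}\big(w(f(X)),\,f(X')+f(X)\big),$$

$$\Delta_{\rm SDE}-\Delta_{\rm ideal}=\operatorname{Cov}\big(w(f(X)),\,\hat f(\tilde X)-f(X)\big).$$

The variable $-f(X')$ is a function of $\tilde X$, and the conditional expectation is the best such predictor of $f(X)$. Hence

$$\|\hat f(\tilde X)-f(X)\|_2\le\|f(X')+f(X)\|_2 .$$

Cauchy–Schwarz and (6) now give (7). ∎
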